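\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newtheorem{Ass}{Assumption}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nbar}{\overline{N}}

\begin{document}

\title{Optimal Scaling Matrices for Power Control in Multicarrier Interference Networks with Bounded Cross Gains -- Lower Bounds and Matching Designs}
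\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cheng and Lau proposed to track the Nash equilibrium of a fading $K$-pair multicarrier interference network by scaled gradient projection, and selected the negative Hessian as the scaling matrix. They assume that every normalized cross gain is below $1/(K-1)$. Over this class, the contraction modulus of their design comes arbitrarily close to $1$. In this paper, we determine how far a better scaling matrix can reduce the worst-case modulus, for memoryless iterations that meet the power budgets in every slot. For even $K\ge4$, the optimum over block-diagonal matrices is exactly $K/(2K-2)$, and a closed-form diagonal matrix built from the cross gains attains it. If each link may use only its own payoff function, the optimum is exactly $(3K-2)/(5K-6)$. For unrestricted positive definite scaling of the water-filling residual, measured in the norm of the scaling matrix, we find the optimum when $K\ge6$ is divisible by three. The three values tend to $1/2$, $3/5$ and $\sqrt{3/28}$. Over Markov fading with average sojourn time $\Nbar$ and equilibria within distance $\delta$ of each other, the payoff-based design has expected tracking error at most $8\delta/\Nbar$ for all $K\ge3$. No bound of this form holds for Hessian scaling. For even $K$, we also prove matching lower bounds on the tracking performance of continuous payoff-based and block-diagonal policies.
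\end{abstract}

\section{Introduction}\label{sec:intro}
Competitive power allocation over parallel interference channels is usually solved by iterative water-filling or by gradient projection \cite{Yu2002,Luo2006,ScutariI,ScutariII}. Under fading, the Nash equilibrium (NE) moves while the iteration runs. Cheng and Lau \cite{ChengLau} studied this situation for a finite-state Markov channel (FSMC). For an iteration with contraction modulus $\beta$, they bound the expected tracking error by $\delta\beta/((1-\beta)\Nbar)$, where $\Nbar$ is the average sojourn time and $\delta$ is the largest distance between two equilibria. They then choose a block-diagonal scaling matrix to minimize a row-sum estimate of $\beta$, and arrive at the negative Hessian of each link's rate. If all normalized cross gains are at most $h$, the resulting estimate is $(K-1)h$ in the worst case. Their standing assumption is $h<1/(K-1)$, so the error bound is not uniform over the networks that it covers.

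The same quantity $(K-1)h$ limits the block-norm analyses of simultaneous and averaged water-filling in \cite{ScutariII,Hong2011}. Later work extended the tracking analysis to network utility maximization \cite{Chen2011} and to general contractions \cite{Bernstein2018}. Tightness results are available for online first-order optimization \cite{Madden2020} and for contractive algorithms as a class \cite{Hadiji2024}. These works take the modulus or the condition number as given. Optimal diagonal scaling of one given symmetric matrix is also well studied \cite{Forsythe1955,Qu2022}, but interference matrices are not symmetric. To our knowledge, the following questions have not been answered.
\begin{itemize}
\item What is the smallest modulus that block-diagonal scaling can guarantee under the assumption of \cite{ChengLau}?
\item How much is lost if the cross gains are unknown, and how much is gained if the block-diagonal structure is dropped?
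\item What are the resulting limits on tracking performance?
\end{itemize}

We answer these questions for memoryless iterations that meet the power budgets in every slot. Our main result is that, for $1\le Kh<2$, an explicit diagonal matrix gives a global contraction with modulus $Kh/2$. For even $K$, no block-diagonal matrix guarantees less, even if it is computed from all the channel gains. At $h=1/(K-1)$ this is about half of the modulus in \cite{ChengLau}, and the design tolerates nearly twice as much interference. We also find the exact optimum when each link uses only its own payoff function (for even $K$), and when the matrix is unrestricted (in two ranges of $Kh$, for $K$ divisible by three or four, and in the norm of the scaling matrix). For even $K$, the first two optima yield matching upper and lower bounds on tracking by continuous policies.

Several ingredients are classical. The sign-change argument in our block-diagonal lower bound is that of Forsythe and Straus \cite{Forsythe1955}. For symmetric gains, our diagonal matrix is a multiple of the $\ell_1$-Jacobi smoother \cite{Baker2011}. Scaling by the symmetric part of a matrix is standard \cite{Widlund1978}, and we bound its performance by the positive definite function method of \cite{Delsarte1977}. Uniqueness of the NE for $Kh<2$, and convergence of a sufficiently damped iteration, already follow from the variational inequality formulation \cite{Luo2006,Bertsekas1989} and the eigenvalue bounds in \cite{Zhan2005}. Our contribution is the exact optimal values. Two of them rest on sharp inequalities for nonsymmetric matrices with entries in $[0,h]$, proved in Appendices \ref{app:blk} and \ref{app:gen}.

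Section \ref{sec:model} describes the model and the design problem. Section \ref{sec:moduli} gives the optimal moduli, and Section \ref{sec:tracking} treats tracking. Section \ref{sec:disc} compares the designs and lists what remains open. Section \ref{sec:concl} concludes.

{\em Notations}: Vectors and matrices are in boldface. The superscripts $T$ and $*$ stand for the transpose and the conjugate transpose, and $\otimes$ is the Kronecker product. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\bx\|_{\bD}=(\bx^*\bD\bx)^{1/2}$, and $\|\bp\|_{\rm block}=\max_k\|\bp_k\|_2$. The all-ones vector is $\one$, and $[x]^+=\max\{x,0\}$. Positive definite matrices are real and symmetric.

\section{System Model}\label{sec:model}

\subsection{Interference Network and Power Control Game}
There are $K\ge2$ links and $N_F\ge2$ subcarriers. Link $k$ has power budget $P_k$, the noise power is $\sigma^2$, and $g_{kj}^{(s)}$ is the power gain from transmitter $j$ to receiver $k$ on subcarrier $s$. Let $p_k^{(s)}$ be the \emph{fraction} of its budget that link $k$ puts on subcarrier $s$. A best response uses the whole budget, so we work on
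\[
\Omega=\{\bp=(\bp_1,\dots,\bp_K):\ \bp_k\ge\mathbf 0,\ \one^T\bp_k=1\ \ \forall k\}.
\]
A \emph{channel state} is given by the normalized cross gains and noise levels
\[
H_{kj}^{(s)}=\frac{g_{kj}^{(s)}P_j}{g_{kk}^{(s)}P_k}\quad(j\ne k),\qquad H_{kk}^{(s)}=0,\qquad \sigma_k^{(s)}=\frac{\sigma^2}{g_{kk}^{(s)}P_k}>0 .
\]
Any nonnegative cross gains and positive noise levels can be realized in this way. Receiver $k$ feeds back its total received power, which after division by $g_{kk}^{(s)}P_k$ is
\begin{equation}\label{eqn:w}
w_k^{(s)}=p_k^{(s)}+\sum_{j}H_{kj}^{(s)}p_j^{(s)}+\sigma_k^{(s)}.
\end{equation}
We write this as $\bw(\bp)=\bM\bp+\bm\sigma$, where $\bM$ acts on subcarrier $s$ as $\bM^{(s)}=\bI+\bH^{(s)}$.

Link $k$ maximizes its rate $C_k=\sum_s\log\big(w_k^{(s)}/(w_k^{(s)}-p_k^{(s)})\big)$. This is concave in $\bp_k$, with $\partial C_k/\partial p_k^{(s)}=1/w_k^{(s)}$. Hence $\bar\bp\in\Omega$ is a NE exactly when each link uses only subcarriers on which $w_k^{(s)}$ is smallest, that is, when
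\begin{equation}\label{eqn:vi}
\bw(\bar\bp)^T(\bz-\bar\bp)\ge0,\quad\forall\,\bz\in\Omega .
\end{equation}

\begin{Ass}[Bounded Cross Gains]\label{ass:h}
In every channel state, $H_{kj}^{(s)}\le h$ for all $k,j,s$, where $0<Kh<2$.
\end{Ass}

For $K\ge3$, the choice $h=1/(K-1)$ gives Assumption 2 of \cite{ChengLau}, except that the inequality there is strict. Our lower bounds are continuous in $h$, so this does not affect the worst-case values.

\subsection{Scaled Iterations and Scaling Policies}
For a positive definite matrix $\bD$ of order $KN_F$, the scaled projection step \cite{Bertsekas1989} is
\begin{equation}\label{eqn:T}
\mathscr T_{\bD}(\bp)=\arg\min_{\bz\in\Omega}\Big\{\bw(\bp)^T\bz+\tfrac12\|\bz-\bp\|_{\bD}^2\Big\}.
\end{equation}
By \eqref{eqn:vi}, its fixed points are the NEs. We call $\bD$ \emph{block-diagonal} if it consists of one $N_F\times N_F$ block $\bD_k$ for each link. The links can then update separately.

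If $\bD$ is diagonal, \eqref{eqn:T} reads
\begin{equation}\label{eqn:diagstep}
p_k^{(s)}\leftarrow\Big[p_k^{(s)}+\frac{1/\lambda_k-w_k^{(s)}}{D_k^{(s)}}\Big]^+
=\Big[p_k^{(s)}+\frac{w_k^{(s)}}{\lambda_kD_k^{(s)}}\Big(\frac{\partial C_k}{\partial p_k^{(s)}}-\lambda_k\Big)\Big]^+ ,
\end{equation}
where $\lambda_k>0$ is chosen to meet the budget. This is the power update of \cite{ChengLau} with scaling entries $\lambda_kD_k^{(s)}/w_k^{(s)}$. The algorithm in \cite{ChengLau} adjusts $\lambda_k$ by a dual gradient step, which does not enter its contraction analysis. We use the exact multiplier throughout.

One may also replace $\bw$ in \eqref{eqn:T} by the negative rate gradient, with entries $-1/w_k^{(s)}$. We call this the \emph{gradient form}. The \emph{Hessian scaling} of \cite{ChengLau} is the gradient form with $D_k^{(s)}=(w_k^{(s)})^{-2}$. Our designs use \eqref{eqn:T}, and our lower bounds hold for both forms.

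\begin{Def}[Scaling Policies]
A \emph{policy} assigns a positive definite $\bD$ to each channel state and current profile $\bp$. It is \emph{continuous} if $\bD$ is continuous in the normalized gains, the noise levels and $\bp$. It is \emph{payoff-based} if $\bD$ is block-diagonal and each $\bD_k$ is a continuous function of $(\bp_k,\bw_k)$ alone. Different links may use different functions.
\end{Def}

The pair $(\bp_k,\bw_k)$ determines $C_k$ as a function of the link's own powers. In particular, Hessian scaling is payoff-based.

\begin{Def}[Contraction Modulus and Local Modulus]
For a channel state and a fixed $\bD$, the \emph{modulus} $\beta(\bD)$ is the Lipschitz constant of $\mathscr T_{\bD}$ on $\Omega$ in the norm $\|\cdot\|_{\bD}$. The \emph{local modulus} of a policy at a NE with positive entries is the spectral radius of the Jacobian of its update map, taken on the tangent space of $\Omega$.
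\end{Def}

A lower bound on the local modulus is a lower bound on the Lipschitz constant in every norm.

\begin{Prob}[Scaling Matrix Design]\label{prob:design}
Determine
\[
\beta_{\rm blk}=\sup_{\text{states}}\ \inf_{\bD\text{ block-diagonal}}\beta(\bD)
\qquad\text{and}\qquad
\beta_{\rm gen}=\sup_{\text{states}}\ \inf_{\bD}\beta(\bD),
\]
where the states satisfy {\em Assumption \ref{ass:h}}. Determine also the best worst-case modulus of a payoff-based policy.
\end{Prob}

\subsection{Finite-State Markov Channel}
The channel state $q(n)$ is a finite Markov chain that leaves each state with probability $\epsilon=1/\Nbar$ per slot. The switching indicators $B_n=1\{q(n)\ne q(n-1)\}$ are then independent Bernoulli variables with mean $\epsilon$. This includes the product chain of \cite{ChengLau}. It also allows several gains to change together, which our tracking lower bounds use. The profile $\bp(n+1)$ is obtained from $\bp(n)$ by one step in state $q(n)$.

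\section{Optimal Contraction Moduli}\label{sec:moduli}

\subsection{Reduction to Matrix Problems}
All our lower bounds use states of one form. Let $\bH\in[0,h]^{K\times K}$ have zero diagonal, and let $\bar\bp\in\Omega$. The \emph{test state} $\mathsf S(\bH,\bar\bp)$ has $\bH^{(s)}=\bH$ for every $s$ and $\bm\sigma=4\cdot\one-\bM\bar\bp$. The noise levels are positive, because the entries of $\bM\bar\bp$ are below $3$. In this state
\begin{equation}\label{eqn:test}
\bw(\bp)=4\cdot\one+\bM(\bp-\bar\bp),
\end{equation}
so $\bar\bp$ is a NE. Let $\bp^0$ be the uniform profile. Let the columns of $\bU_0$ be an orthonormal basis of the zero-sum vectors in $\mathbb R^{N_F}$. Put $\bU=\bI_K\otimes\bU_0$ and $\widetilde\bM=(\bI+\bH)\otimes\bI_{N_F-1}$.

\begin{Lem}[Matrix Bounds on the Modulus]\label{lem:reduce}
\mbox{}
\begin{itemize}
\item[(a)] In every state, $\beta(\bD)\le\|\bI-\bD^{-1/2}\bM\bD^{-1/2}\|_2$.
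\item[(b)] Let a continuous policy take the value $\bD_0$ at state $\mathsf S(\bH,\bp^0)$ and profile $\bp^0$. Put $\widetilde\bD=\bU^T\bD_0\bU$, multiplied by $16$ for the gradient form, and $\bJ=\bI-\widetilde\bD^{-1}\widetilde\bM$. As $(\bp,\bar\bp)\to(\bp^0,\bp^0)$, the update $\bp\mapsto\bp'$ in state $\mathsf S(\bH,\bar\bp)$ satisfies
\begin{equation}\label{eqn:lin}
\bU^T(\bp'-\bar\bp)=\bJ\,\bU^T(\bp-\bar\bp)+o(\|\bp-\bar\bp\|_2).
\end{equation}
\item[(c)] Fix a unit vector $\ba\in\mathbb R^{N_F-1}$. If $\bH\bx=\nu\bx$ with $\mathbf 0\neq\bx\in\mathbb C^K$, then
\begin{equation}\label{eqn:rayleigh}
\|\bJ\|_{\widetilde\bD}\ge|1-t(\bx)(1+\nu)|,\qquad t(\bx)=\|\bx\|_2^2\big/\|\bx\otimes\ba\|_{\widetilde\bD}^2 .
\end{equation}
If $\bH$ is symmetric, then $\bJ$ is diagonalizable with real eigenvalues, and $\|\bJ\|_{\widetilde\bD}$ is its spectral radius. If $\bD_0$ is block-diagonal, then $t(\bx)$ depends only on $|x_1|,\dots,|x_K|$.
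\end{itemize}
\end{Lem}
\begin{IEEEproof}
See Appendix \ref{app:reduce}.
\end{IEEEproof}

\subsection{Block-Diagonal Scaling}
On each subcarrier, give the pair $\{k,j\}$ the larger of its two cross gains as a weight:
\[
G_{kj}^{(s)}=\max\{H_{kj}^{(s)},H_{jk}^{(s)}\},\qquad d_k^{(s)}=\sum_jG_{kj}^{(s)} .
\]
Let $\mathbf L^{(s)}=\operatorname{diag}(d_1^{(s)},\dots,d_K^{(s)})-\mathbf G^{(s)}$ be the Laplacian of this weighted graph. Put
\[
m=h\sqrt{\lfloor K^2/4\rfloor},
\]
which equals $Kh/2$ for even $K$.

\begin{Thm}[Optimal Block-Diagonal Scaling]\label{thm:blk}
\mbox{}
\begin{itemize}
\item[(a)] Take any channel state, with or without {\em Assumption \ref{ass:h}}. Let $b\in[1/2,1)$ satisfy $\lambda_{\max}(\mathbf L^{(s)})\le2b$ for all $s$. Then the diagonal matrix with entries
\begin{equation}\label{eqn:Dblk}
D_k^{(s)}=\frac{1+\sum_j\max\{H_{kj}^{(s)},H_{jk}^{(s)}\}}{1+b}
\end{equation}
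has $\beta(\bD)\le b$. If all $\bH^{(s)}$ are symmetric, $b\in(0,1/2)$ is allowed as well. Under {\em Assumption \ref{ass:h}}, $\lambda_{\max}(\mathbf L^{(s)})\le Kh$.
\item[(b)] There is a state satisfying {\em Assumption \ref{ass:h}} in which every continuous block-diagonal policy has local modulus at least $m$.
\end{itemize}
Consequently, $m\le\beta_{\rm blk}\le Kh/2$ for $1\le Kh<2$. In this range, $\beta_{\rm blk}=Kh/2$ for even $K$.
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:blk}.
\end{IEEEproof}

To compute \eqref{eqn:Dblk}, link $k$ needs its own incoming and outgoing normalized cross gains. This is more than the feedback assumed in \cite{ChengLau}. For even $K$ and $1\le Kh<2$, neither the remaining gains nor non-diagonal blocks can improve the guarantee.

\begin{Rem}[The Range of $Kh$]\label{rem:range}
The condition $Kh<2$ cannot be relaxed for even $K$, since at $Kh=2$ the state in part (b) has a continuum of NEs. Some lower restriction on $Kh$ is needed too. For $K=4$ and $N_F=2$, a nonsymmetric example gives $\beta_{\rm blk}\ge\frac{7+\sqrt2}{4}h-O(h^2)$, which exceeds $Kh/2$ for small $h$. Both facts are proved in Appendix \ref{app:blk}.
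\end{Rem}

\subsection{Payoff-Based Scaling}
Define
\begin{equation}\label{eqn:pay}
d=1+\frac{(K-2)h}{4},\qquad \beta_{\rm pay}=\frac{(3K-2)h}{4+(K-2)h}.
\end{equation}
The condition $Kh<2$ is equivalent to $\beta_{\rm pay}<1$.

\begin{Thm}[Optimal Payoff-Based Scaling]\label{thm:pay}
Under {\em Assumption \ref{ass:h}}, $\beta(d\bI)\le\beta_{\rm pay}$ in every state. If $K$ is even, every payoff-based policy has local modulus at least $\beta_{\rm pay}$ in some state satisfying {\em Assumption \ref{ass:h}}. For every $K$, Hessian scaling has local modulus $(K-1)h$ in some such state.
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:pay}.
\end{IEEEproof}

In particular, every state $q$ has a unique NE, denoted by $\bar\bp^{(q)}$.

\begin{Rem}
These results are consistent with \cite[Lemma 2]{ChengLau}. That lemma bounds from below a sum of norms of Jacobian blocks, and this sum is only an upper estimate of the convergence factor. The estimate ignores the fact that all cross gains have the same sign.
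\end{Rem}

\subsection{Unrestricted Scaling}
The centralized benchmark in \cite{ChengLau} drops the block-diagonal structure. The next theorem quantifies what this gains for the iteration \eqref{eqn:T}. The hardest networks are now cyclic, and their form depends on the interference level.

\begin{Thm}[Optimal Unrestricted Scaling]\label{thm:gen}
Let {\em Assumption \ref{ass:h}} hold with $Kh$ in one of the following ranges, and put
\begin{equation}\label{eqn:tau}
\tau=\begin{cases}\sqrt3\,Kh/(6-Kh),&1\le Kh\le6/5,\\[2pt] Kh/(4-Kh),&4/3\le Kh<2.\end{cases}
\end{equation}
Let $\bD$ act on subcarrier $s$ as $\frac{1+\tau^2}{2}\big(\bM^{(s)}+\bM^{(s)T}\big)$. Then $\beta(\bD)\le\tau/\sqrt{1+\tau^2}$. Moreover,
\[
\beta_{\rm gen}=\frac{\tau}{\sqrt{1+\tau^2}}
\]
in the first range if $3$ divides $K$, and in the second range if $4$ divides $K$.
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:gen}.
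\end{IEEEproof}

Unlike the lower bounds in {\em Theorems \ref{thm:blk}} and {\em\ref{thm:pay}}, this one concerns the norm $\|\cdot\|_{\bD}$ only.

\section{Tracking Performance}\label{sec:tracking}
In this section, all states satisfy {\em Assumption \ref{ass:h}}, and $\|\cdot\|$ is either $\|\cdot\|_2$ or $\|\cdot\|_{\rm block}$. Put
\[
\be(n)=\bp(n)-\bar\bp^{(q(n))},\qquad \delta=\max_{q,r}\|\bar\bp^{(q)}-\bar\bp^{(r)}\| .
\]
We count the error in every slot, including the first slot after a switch. Suprema are taken over initial profiles and over FSMCs with $\delta>0$, with $K$, $N_F$ and $h$ fixed.

\subsection{Tracking Errors}
\begin{Def}[Tracking Constant]
The expected absolute error and the mean square error are $\mathrm{EAE}=\limsup_n\mathbb E\|\be(n)\|$ and $\mathrm{MSE}=\limsup_n\mathbb E\|\be(n)\|^2$. The \emph{tracking constant} of a policy is $\Gamma=\sup\,\Nbar\cdot\mathrm{EAE}/\delta$.
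\end{Def}

\begin{Thm}[Optimal Tracking Constant]\label{thm:eae}
\mbox{}
\begin{itemize}
\item[(a)] The policy $\bD=d\bI$ has $\Gamma\le1/(1-\beta_{\rm pay})$ in the Euclidean norm. In the block-maximum norm, it satisfies
\[
\mathrm{EAE}\le\frac{A\delta}{\Nbar},\qquad\mathrm{MSE}\le\frac{A^2\delta^2}{\Nbar},\qquad A=d+\frac{Kh}{1-\beta_{\rm pay}} .
\]
For $K\ge3$ and $h=1/(K-1)$, we have $A<8$.
\item[(b)] In either norm, every continuous block-diagonal policy has $\Gamma\ge1/(1-m)$. For even $K$, every payoff-based policy has $\Gamma\ge1/(1-\beta_{\rm pay})$.
\item[(c)] In either norm, Hessian scaling has $\Gamma\ge1/(1-(K-1)h)$ if $(K-1)h<1$, and $\Gamma=\infty$ otherwise.
\end{itemize}
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:track}.
\end{IEEEproof}

\begin{Rem}
Let $K\ge4$ be even and $h=1/(K-1)$. In the Euclidean norm, the best tracking constant of a payoff-based policy is exactly $(5K-6)/(2K-4)$. A continuous block-diagonal policy that knows all the gains cannot go below $(2K-2)/(K-2)$. The possible saving is therefore less than $20\%$.
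\end{Rem}

\subsection{Region Stability}
The advantage of \eqref{eqn:Dblk} appears when the iterate is required to stay close to the current NE. For $0<\vartheta<1$, define
\[
P_\vartheta=\limsup_{n\to\infty}\Pr\{\|\be(n)\|>\vartheta\delta\},\qquad
R(\vartheta)=\limsup_{\Nbar\to\infty}\ \sup\ \Nbar P_\vartheta ,
\]
where the inner supremum is at fixed $\Nbar$. Thus $R(\vartheta)$ is the worst-case number of slots per channel change spent outside a ball of radius $\vartheta\delta$ around the NE, under slow fading.

\begin{Thm}[Optimal Region Stability]\label{thm:region}
Let $\vartheta\to0$. The $O(1)$ terms below may depend on $K$, $N_F$, $h$ and the policy.
\begin{itemize}
\item[(a)] We have $R(\vartheta)\le\log\vartheta/\log\beta+O(1)$ for the design \eqref{eqn:Dblk} with $\beta=b=Kh/2\ge1/2$, for $d\bI$ with $\beta=\beta_{\rm pay}$, and for the design of {\em Theorem \ref{thm:gen}} with $\beta=\tau/\sqrt{1+\tau^2}$.
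\item[(b)] Every continuous block-diagonal policy has $R(\vartheta)\ge\log\vartheta/\log m-O(1)$. For even $K$, every payoff-based policy has $R(\vartheta)\ge\log\vartheta/\log\beta_{\rm pay}-O(1)$.
\end{itemize}
For even $K$, the first two designs are therefore optimal in their classes up to an additive constant.
\end{Thm}
\begin{IEEEproof}
See Appendix \ref{app:track}.
\end{IEEEproof}

\section{Comparison and Discussions}\label{sec:disc}
Table \ref{table:moduli} evaluates the formulas at $h=1/(K-1)$. For large $K$, the factor $1/d$ tends to $4/5$. Damping the water-filling step by this factor removes the divergence of the tracking error and needs no extra feedback. Knowledge of the cross gains and a centralized update each give a further strict improvement in the modulus. These are worst-case values, and they do not conflict with good performance of Hessian scaling in weakly coupled networks.

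\begin{table}[h]
\centering
\caption{Worst-Case Moduli for $h=1/(K-1)$}\label{table:moduli}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|l|c|c|}
\hline
\textbf{Scaling} & \textbf{Modulus} & \textbf{Valid for} & $K=12$ & $K\to\infty$\\ \hline
Hessian \cite{ChengLau} & $\ge1$ & $K\ge3$ & $\ge1$ & $\ge1$\\ \hline
Best payoff-based & $(3K-2)/(5K-6)$ & even $K\ge4$ & $0.630$ & $3/5$\\ \hline
Best diagonal or block-diagonal & $K/(2K-2)$ & even $K\ge4$ & $0.545$ & $1/2$\\ \hline
Best unrestricted, in $\|\cdot\|_{\bD}$ & $\sqrt3K/\sqrt{(5K-6)^2+3K^2}$ & $K=6,9,12,\dots$ & $0.359$ & $\sqrt{3/28}$\\ \hline
\end{tabular}
\end{table}

Several cases remain open. For odd $K$, the two bounds on $\beta_{\rm blk}$ differ by the factor $\sqrt{1-K^{-2}}$. We have not determined $\beta_{\rm blk}$ for $Kh<1$, or $\beta_{\rm gen}$ outside the cases of {\em Theorem \ref{thm:gen}}. A link that uses its direct gain to separate noise from interference is not payoff-based, and only the block-diagonal lower bound applies to it. Finally, our lower bounds do not cover stepsize schedules or iterations with extra state, such as momentum \cite{Akian2020} or a dynamic multiplier. These may be faster.

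\section{Conclusions}\label{sec:concl}
We have determined the limits of scaling matrix design for memoryless, budget-exact power control when all normalized cross gains are below $1/(K-1)$. In large networks, the best worst-case modulus tends to $3/5$ for payoff-based scaling and to $1/2$ for block-diagonal scaling. For unrestricted scaling, in its own norm, it tends to $\sqrt{3/28}$. Each value is attained by a closed-form matrix. For $K\ge3$, the factor $1/(1-(K-1)h)$ in the tracking error is unavoidable for Hessian scaling, and a different scaling with the same feedback removes it.

\appendices

\section{Proof of {\em Lemma \ref{lem:reduce}}}\label{app:reduce}
(a) The point $\mathscr T_{\bD}(\bp)$ is the projection of $\bp-\bD^{-1}\bw(\bp)$ onto $\Omega$ in the norm $\|\cdot\|_{\bD}$. The projection is nonexpansive in this norm, and $\|\bI-\bD^{-1}\bM\|_{\bD}=\|\bI-\bD^{-1/2}\bM\bD^{-1/2}\|_2$.

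(b) Over the affine hull of $\Omega$, the minimizer in \eqref{eqn:T} is $\bp-\bU(\bU^T\bD\bU)^{-1}\bU^T\bw(\bp)$. By \eqref{eqn:test} and $\bU^T\one=\mathbf0$,
\[
\bU^T\bw(\bp)=\widetilde\bM\bU^T(\bp-\bar\bp).
\]
For $(\bp,\bar\bp)$ near $(\bp^0,\bp^0)$, this minimizer has positive entries, so it equals $\bp'$. Since $\bD\to\bD_0$, we obtain \eqref{eqn:lin}. In the gradient form, $\bw$ is replaced by $-\frac14\one+\frac1{16}\bM(\bp-\bar\bp)+O(\|\bp-\bar\bp\|_2^2)$, and the same argument applies.

(c) Put $\mathbf W=\bI-\widetilde\bD^{-1/2}\widetilde\bM\widetilde\bD^{-1/2}$. Then $\bJ$ is similar to $\mathbf W$, and $\|\bJ\|_{\widetilde\bD}=\|\mathbf W\|_2$. The Rayleigh quotient of $\mathbf W$ at $\widetilde\bD^{1/2}(\bx\otimes\ba)$ is $1-t(\bx)(1+\nu)$, which gives \eqref{eqn:rayleigh}. If $\bH$ is symmetric, so is $\mathbf W$. If $\bD_0$ is block-diagonal, so is $\widetilde\bD$, and $\|\bx\otimes\ba\|_{\widetilde\bD}^2=\sum_k|x_k|^2\,\ba^T\widetilde\bD_k\ba$.

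We shall use part (c) together with the inequality
\begin{equation}\label{eqn:twopoint}
\max\{|1-t\mu_1|,|1-t\mu_2|\}\ge\frac{\mu_1-\mu_2}{\mu_1+\mu_2},\qquad \mu_1\ge\mu_2>0,\ t\in\mathbb R .
\end{equation}
It follows from the identity $\mu_1(1-t\mu_2)-\mu_2(1-t\mu_1)=\mu_1-\mu_2$.

\section{Proof of {\em Theorem \ref{thm:blk}} and {\em Remark \ref{rem:range}}}\label{app:blk}

\subsection{Upper Bound}
Both $\bD$ and $\bM$ act on each subcarrier separately. We fix a subcarrier and drop its index. By {\em Lemma \ref{lem:reduce}}(a), it suffices to show that
\begin{equation}\label{eqn:Delta}
\Delta:=\frac b2\big(\bx^T\bD\bx+\by^T\bD\by\big)-\bx^T(\bI+\bH-\bD)\by\ge0,\qquad\forall\,\bx,\by\in\mathbb R^K .
\end{equation}
Write $\bx=\mathbf u+\bv$ and $\by=\mathbf u-\bv$, and put $c=(1-b)/(1+b)$. Since $(1+b)D_k=1+d_k$ and $(1-b)D_k=c(1+d_k)$,
\[
\Delta=\sum_kd_k(u_k^2-cv_k^2)+(1-c)\|\bv\|_2^2-\bx^T\bH\by .
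\]
We have $1-c=b(1+c)$ and $2b\|\bv\|_2^2\ge\bv^T\mathbf L\bv=\sum_{k<j}G_{kj}(v_k-v_j)^2$. Therefore
\begin{equation}\label{eqn:pairs}
\Delta\ge\sum_{k<j}\big(G_{kj}Q_{kj}-H_{kj}x_ky_j-H_{jk}x_jy_k\big),
\end{equation}
where
\[
Q_{kj}=u_k^2+u_j^2-c(v_k^2+v_j^2)+\frac{1+c}{2}(v_k-v_j)^2 .
\]

We show that each summand in \eqref{eqn:pairs} is nonnegative. The summand is symmetric in $k$ and $j$, so we may assume that $H_{kj}=G_{kj}$ and $H_{jk}=\alpha G_{kj}$ with $0\le\alpha\le1$. It is affine in $\alpha$, so it is enough to check $\alpha=1$ and $\alpha=0$. Put $u_\pm=(u_k\pm u_j)/2$ and $v_\pm=(v_k\pm v_j)/2$. Then
\begin{align*}
Q_{kj}&=2u_+^2+2u_-^2+2v_-^2-2cv_+^2,\\
x_ky_j&=u_+^2-u_-^2-v_+^2+v_-^2+2(u_+v_--u_-v_+),\\
x_jy_k&=u_+^2-u_-^2-v_+^2+v_-^2-2(u_+v_--u_-v_+).
\end{align*}
The two cases become
\begin{align}
Q_{kj}-x_ky_j-x_jy_k&=4u_-^2+2(1-c)v_+^2,\label{eqn:two}\\
Q_{kj}-x_ky_j&=(u_+-v_-)^2+3\Big(u_-+\frac{v_+}{3}\Big)^2+2\Big(\frac13-c\Big)v_+^2 .\label{eqn:one}
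\end{align}
Expression \eqref{eqn:two} is always nonnegative. Expression \eqref{eqn:one} is nonnegative because $b\ge1/2$ means $c\le1/3$. This proves \eqref{eqn:Delta}. For symmetric $\bH$, only \eqref{eqn:two} is needed.

Under {\em Assumption \ref{ass:h}}, we have $\bv^T\mathbf L\bv\le h\sum_{k<j}(v_k-v_j)^2\le Kh\|\bv\|_2^2$. This completes part (a).

\subsection{Lower Bound}
Split the links into two groups of sizes $K_1=\lfloor K/2\rfloor$ and $K_2=\lceil K/2\rceil$. Let $\bH_{\rm bip}$ have entries $h$ between the groups and $0$ within them. Let $\bx_\pm$ have entries $K_1^{-1/2}$ on the first group and $\pm K_2^{-1/2}$ on the second. Then $\bH_{\rm bip}\bx_\pm=\pm m\bx_\pm$.

Apply {\em Lemma \ref{lem:reduce}} in the state $\mathsf S(\bH_{\rm bip},\bp^0)$. For a block-diagonal policy, $t(\bx_+)=t(\bx_-)$. By \eqref{eqn:rayleigh} and \eqref{eqn:twopoint} with $\mu_{1,2}=1\pm m$, the spectral radius of $\bJ$ is at least $m$. This proves part (b). A constant matrix is a continuous policy, so $\beta_{\rm blk}\ge m$.

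\subsection{The Examples in Remark \ref{rem:range}}
If $K$ is even and $Kh=2$, then $(\bI+\bH_{\rm bip})\bx_-=\mathbf0$. By \eqref{eqn:test}, the profile $\bp^0+t\,\bU(\bx_-\otimes\ba)$ is a NE of $\mathsf S(\bH_{\rm bip},\bp^0)$ for every small $t$.

Now let $K=4$ and $N_F=2$. Let $\bH$ have all off-diagonal entries equal to $h$, except that $H_{32}=H_{41}=0$. Suppose that a block-diagonal matrix has modulus $\beta\le3h<1$ in the state $\mathsf S(\bH,\bp^0)$. Then $\widetilde\bD$ is a diagonal $4\times4$ matrix, and \eqref{eqn:Delta} holds with $(\beta,\widetilde\bD)$ in place of $(b,\bD)$. Take the plane vectors
\[
\bv_1=-\bv_3=(1,0),\qquad\bv_2=-\bv_4=(0,1),\qquad\mathbf u=(1,1)/\sqrt2,
\]
and put $\bx_k=\sqrt{1-\beta}\,\mathbf u+\sqrt{1+\beta}\,\bv_k$ and $\by_k=\sqrt{1-\beta}\,\mathbf u-\sqrt{1+\beta}\,\bv_k$. Apply \eqref{eqn:Delta} to each of the two coordinates and add. Since $\langle\bx_k,\by_k\rangle=-2\beta$ and $\|\bx_k\|_2^2+\|\by_k\|_2^2=4$, the terms containing $\widetilde\bD$ cancel, leaving
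\[
\sum_{k,j}H_{kj}\langle\bx_k,\by_j\rangle\le8\beta .
\]
At $\beta=0$, the sixteen inner products sum to $16$, the diagonal ones vanish, and those with indices $(3,2)$ and $(4,1)$ equal $1-\sqrt2$. Hence $8\beta\ge h(14+2\sqrt2-O(h))$, as claimed. If $\beta>3h$, the claim is immediate.

\section{Proof of {\em Theorem \ref{thm:pay}}}\label{app:pay}
On each subcarrier, write $\bH^{(s)}=\frac h2(\one\one^T-\bI)+\mathbf E$. The matrix $\mathbf E$ has zero diagonal and entries in $[-h/2,h/2]$, so $\|\mathbf E\|_2\le(K-1)h/2$. The symmetric matrix $\frac h2(\one\one^T-\bI)-(d-1)\bI$ has eigenvalues $\pm Kh/4$. Hence
\begin{equation}\label{eqn:disc}
\|\bM^{(s)}-d\bI\|_2\le\frac{(3K-2)h}{4}=d\,\beta_{\rm pay},
\end{equation}
and {\em Lemma \ref{lem:reduce}}(a) gives $\beta(d\bI)\le\beta_{\rm pay}$.

For the lower bound, let $K$ be even and put $\bH_{\rm all}=h(\one\one^T-\bI)$. At the profile $\bp^0$, each link sees the same pair $(\bp_k,\bw_k)$ in $\mathsf S(\bH_{\rm all},\bp^0)$ as in $\mathsf S(\bH_{\rm bip},\bp^0)$. A payoff-based policy therefore has the same $\bD_0$ in both states. As $K$ is even, $\bx_+$ is a multiple of $\one$, so
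\[
\bH_{\rm all}\bx_+=(K-1)h\,\bx_+,\qquad\bH_{\rm bip}\bx_-=-\frac{Kh}{2}\bx_-,\qquad t(\bx_+)=t(\bx_-).
\]
Apply \eqref{eqn:rayleigh} and \eqref{eqn:twopoint} with $\mu_1=1+(K-1)h$ and $\mu_2=1-Kh/2$. In one of the two states, the local modulus is at least $(\mu_1-\mu_2)/(\mu_1+\mu_2)=\beta_{\rm pay}$.

For Hessian scaling, $\bD_0=\bI/16$ and $\widetilde\bD=\bI$. In the state $\mathsf S(\bH_{\rm all},\bp^0)$ we get $\bJ=-\bH_{\rm all}\otimes\bI$, whose spectral radius is $(K-1)h$.

\section{Proof of {\em Theorem \ref{thm:gen}}}\label{app:gen}
We first need a trigonometric majorant.

\begin{Lem}[Trigonometric Majorant]\label{lem:trig}
For $\tau$ as in \eqref{eqn:tau}, there are $c_0,c_1,c_2\ge0$ with $Khc_0/2=\tau$ such that
\begin{equation}\label{eqn:major}
\max\{|\sin t|,\tau|\cos t|\}\le c_0-c_1\cos2t-c_2\cos4t,\qquad\forall\,t\in\mathbb R .
\end{equation}
\end{Lem}
\begin{IEEEproof}
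Denote the right side by $F$, and put $\xi=|\sin t|$. In both ranges we choose $c_0-c_1-c_2=\tau$. Then $F\ge\tau$, and it remains to show that $F\ge\xi$.

In the first range, $\sqrt3/5\le\tau\le\sqrt3/4$. Take
\[
c_0=\frac{\sqrt3+\tau}{3},\qquad c_1=\frac{5\sqrt3-8\tau}{18},\qquad c_2=\frac{\sqrt3-4\tau}{18}.
\]
Then $F=\tau+(\sqrt3-8\tau/3)\xi^2-8c_2\xi^4$, and
\[
F-\xi=\Big(\xi-\frac{\sqrt3}{2}\Big)^2\Big(\frac{4\tau}{3}-8c_2(\sqrt3\,\xi+\xi^2)\Big).
\]
The last factor is nonincreasing in $\xi$ and increasing in $\tau$. At $\xi=1$ and $\tau=\sqrt3/5$, it equals $\frac{4\sqrt3}{45}(2-\sqrt3)>0$.

In the second range, $1/2\le\tau<1$. Take $c_0=(1+\tau)/2$, $c_1=(1-\tau)/2$ and $c_2=0$. Then $F-\xi=(1-\xi)(\tau-(1-\tau)\xi)\ge0$.

In each range, $Khc_0/2=\tau$ is a rearrangement of \eqref{eqn:tau}.
\end{IEEEproof}

\subsection{Upper Bound}
Fix a subcarrier and drop its index. Let $\bz\in\mathbb C^K$ have entries $r_ke^{i\phi_k}$ with $r_k\ge0$, and put $t_{kj}=\phi_j-\phi_k$. Then
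\begin{align*}
\operatorname{Im}(\bz^*\bH\bz)-\tau\operatorname{Re}(\bz^*\bH\bz)
&\le h\sum_{k,j}r_kr_j[\sin t_{kj}-\tau\cos t_{kj}]^+\\
&=\frac h2\sum_{k,j}r_kr_j\big(\max\{|\sin t_{kj}|,\tau|\cos t_{kj}|\}-\tau\cos t_{kj}\big)\\
&\le\frac{hc_0}{2}\Big(\sum_kr_k\Big)^2\le\tau\|\bz\|_2^2 .
\end{align*}
The equality follows by averaging the terms $(k,j)$ and $(j,k)$. The next step uses \eqref{eqn:major} and
\[
\sum_{k,j}r_kr_j\cos(lt_{kj})=\Big|\sum_kr_ke^{il\phi_k}\Big|^2\ge0,\qquad l=1,2,4 .
\]
The last step is the Cauchy--Schwarz inequality. Applying the result to $\bz$ and to its complex conjugate gives
\begin{equation}\label{eqn:sector}
|\operatorname{Im}(\bz^*\bM\bz)|\le\tau\operatorname{Re}(\bz^*\bM\bz).
\end{equation}

Let $\bS=(\bM+\bM^T)/2$. By \eqref{eqn:disc}, its eigenvalues lie in $[1-Kh/2,\,1+(K-1)h]$, so it is positive definite. The matrix $\mathbf N=\bS^{-1/2}(\bM-\bS)\bS^{-1/2}$ is skew-symmetric, and \eqref{eqn:sector} gives $\|\mathbf N\|_2\le\tau$. For $\bD=(1+\tau^2)\bS$,
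\[
\|\bI-\bD^{-1/2}\bM\bD^{-1/2}\|_2=\frac{\|\tau^2\bI-\mathbf N\|_2}{1+\tau^2}\le\frac{\sqrt{\tau^4+\tau^2}}{1+\tau^2}=\frac{\tau}{\sqrt{1+\tau^2}} .
\]
The upper bound now follows from {\em Lemma \ref{lem:reduce}}(a).

\subsection{Lower Bound}
In the first range, split the links into three equal groups indexed modulo $3$. Let $H_{kj}=h$ if $k$ is in some group $l$ and $j$ is in group $l+1$, and let $H_{kj}=0$ otherwise. The vector equal to $e^{2\pi il/3}$ on group $l$ is an eigenvector with eigenvalue $\nu=\frac{Kh}{3}e^{2\pi i/3}$.

In the second range, use four equal groups indexed modulo $4$, and let group $l$ receive gain $h$ from groups $l+1$ and $l+2$. The vector equal to $i^l$ on group $l$ has eigenvalue $\nu=\frac{Kh}{4}(i-1)$.

In both cases, $\arg(1+\nu)=\arctan\tau$. By \eqref{eqn:lin} and \eqref{eqn:rayleigh}, every $\bD$ satisfies
\[
\beta(\bD)\ge\min_{t\in\mathbb R}|1-t(1+\nu)|=\frac{\tau}{\sqrt{1+\tau^2}}
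\]
in the state $\mathsf S(\bH,\bp^0)$.

\section{Proof of {\em Theorems \ref{thm:eae}} and {\em\ref{thm:region}}}\label{app:track}

\subsection{Theorem \ref{thm:eae}(a)}
In the Euclidean norm, {\em Theorem \ref{thm:pay}} gives $\|\be(n+1)\|_2\le\beta_{\rm pay}\|\be(n)\|_2+\delta B_{n+1}$. Taking expectations proves the first claim.

Now let $\delta$ refer to the block-maximum norm. Put $r_n=\|\be(n)\|_2/\sqrt K$ and $E_n=\|\be(n)\|_{\rm block}$. The projection at each link is nonexpansive, and $\sum_j\|\be_j(n)\|_2\le Kr_n$. Therefore
\[
r_{n+1}\le\beta_{\rm pay}r_n+\delta B_{n+1},\qquad
E_{n+1}\le\Big(1-\frac1d\Big)E_n+\frac{Kh}{d}r_n+\delta B_{n+1}.
\]
Iterating gives $E_n\le\delta\sum_{j<n}a_jB_{n-j}+o(1)$, where the $o(1)$ term is deterministic, $a_j\ge0$, and $\sum_ja_j=d+Kh/(1-\beta_{\rm pay})=A$. The bound on the EAE follows. The bound on the MSE follows from $(\sum_ja_jB_{n-j})^2\le A\sum_ja_jB_{n-j}$. For $h=1/(K-1)$ and $K\ge3$,
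\[
A<\frac54+\frac{K}{K-1}\cdot\frac{5K-6}{2K-4}\le\frac54+\frac{27}{4}=8 .
\]

\subsection{Theorem \ref{thm:region}(a)}
For each of the three designs, $\bD$ depends only on the channel state, and its eigenvalues lie in a fixed compact subinterval of $(0,\infty)$. Hence there is $C\ge1$ such that $\|\mathscr T_{\bD}^{\,j}(\bp)-\bar\bp\|\le C\beta^j\|\bp-\bar\bp\|$ for all $j\ge0$ and all states. Define $X_0=C\|\be(0)\|$ and
\[
X_{n+1}=\begin{cases}\beta X_n,&B_{n+1}=0,\\ C(\beta X_n+\delta),&B_{n+1}=1.\end{cases}
\]
Induction over the intervals between switches gives $\|\be(n)\|\le X_n$. Also,
\[
\mathbb EX_{n+1}=\beta\big(1+(C-1)\epsilon\big)\mathbb EX_n+C\epsilon\delta .
\]
Thus $\limsup_n\mathbb EX_n\le2C\epsilon\delta/(1-\beta)$ for small $\epsilon$.

Let $\ell=\lceil\log\vartheta/\log\beta\rceil$. If $X_n>\vartheta\delta$, then either one of the last $\ell$ transitions was a switch, or $X_{n-\ell}>\delta$. Markov's inequality gives $P_\vartheta\le\epsilon\big(\ell+2C/(1-\beta)\big)$.

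\subsection{The Lower Bounds}
For each class of policies in question, Appendices \ref{app:blk} and \ref{app:pay} provide a symmetric $\bH$ for which $\bJ$ has a real eigenvalue $\zeta$ with $|\zeta|$ at least $m$, $\beta_{\rm pay}$ or $(K-1)h$, respectively. It therefore suffices to show that, for $0<\beta<1$,
\begin{equation}\label{eqn:goal}
|\zeta|\ge\beta\quad\Longrightarrow\quad\Gamma\ge\frac1{1-\beta}\quad\text{and}\quad R(\vartheta)\ge\frac{\log\vartheta}{\log\beta}-O(1).
\end{equation}
The case $(K-1)h\ge1$ of {\em Theorem \ref{thm:eae}}(c) then follows by letting $\beta\to1$.

Using $\bU$, regard $\bJ$ as an operator on the tangent space of $\Omega$. Let $\bJ\by=\zeta\by$ with $\|\by\|=1$. For small $\delta$, consider the FSMC with the two states $\mathsf S(\bH,\bp^0)$ and $\mathsf S(\bH,\bp^0+\delta\by)$. Fix an integer $\ell\ge1$ and $\eta\in(0,1)$. For $0\le j<\ell$, define the event
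\[
\mathcal A_j(n)=\big\{\|\be(n-j-1)\|\le\eta\delta,\ \ B_{n-j}=1,\ \ B_{n-j+1}=\dots=B_n=0\big\}.
\]
For fixed $n$, these events are disjoint. Each switching indicator is independent of the past, so
\begin{equation}\label{eqn:prob}
\liminf_{n\to\infty}\Pr\mathcal A_j(n)\ge\epsilon(1-\epsilon)^\ell(1-P_\eta).
\end{equation}
On $\mathcal A_j(n)$, applying \eqref{eqn:lin} $j+1$ times gives
\begin{equation}\label{eqn:response}
\be(n)=\pm\delta\zeta^j\by+\bJ^{j+1}\be(n-j-1)+o(\delta),\qquad\delta\to0 .
\end{equation}
For fixed $\ell$, the remainder is uniform in $n$, $j$, $\eta$, $\epsilon$ and the sample path.

For the first claim in \eqref{eqn:goal}, we may assume that $\Gamma<\infty$. Markov's inequality then gives $P_\eta\le\Gamma\epsilon/\eta$. Combining \eqref{eqn:prob} and \eqref{eqn:response} and letting $\epsilon\to0$ yields
\[
\Gamma\ge\sum_{j<\ell}\big(\beta^j-\eta\|\bJ\|^{j+1}-o(1)\big).
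\]
Now let $\delta\to0$, $\eta\to0$ and $\ell\to\infty$, in this order.

For the second claim, take $\eta=\vartheta$. Since $\bJ$ is diagonalizable, there is a linear functional $f$ with $f\circ\bJ=\zeta f$ and $f(\by)=1$. Let $C$ be its norm, and let $\vartheta$ be so small that $C\vartheta\max\{1,|\zeta|\}\le1/4$. Let $\ell$ be the number of integers $j\ge0$ with $\beta^j>2C\vartheta$, so that $\ell\ge\log(2C\vartheta)/\log\beta$. For sufficiently small $\delta$, applying $f$ to \eqref{eqn:response} shows that on $\mathcal A_j(n)$,
\[
C\|\be(n)\|\ge\tfrac34|\zeta|^j\delta-o(\delta)\ge\tfrac12\beta^j\delta>C\vartheta\delta .
\]
By \eqref{eqn:prob}, $P_\vartheta\ge\ell\epsilon(1-\epsilon)^\ell(1-P_\vartheta)$. Letting $\epsilon\to0$ gives $R(\vartheta)\ge\ell$, which proves \eqref{eqn:goal}.

\end{document}
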